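# Invex Geometries: First Order Guarantees and Their Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Invex gradient descent replaces the displacement $y-x$ by a kernel $\eta(y,x)$, with the aim of carrying convex guarantees beyond geodesic convexity. In this paper, we determine which geometries allow this. For smooth kernels generated by curves, the method has a Lyapunov function, of any form, exactly when the geometry rolls isometrically onto that of a single mirror map. When every update is solvable, we list all such geometries: they are explicit twisted products of a mirror geometry and Riemannian manifolds. For general analytic kernels we classify the orbits of the holonomy group, and only symmetric cones give irreducible geometries beyond geodesic convexity. These results address an open integrability problem of information geometry. They also single out a family of matrix programs that has a dimension-free rate, although no Riemannian metric makes the family geodesically convex. Finally, with no regularity assumption, we prove that the triangle inequality used in the existing analysis forces a kernel with solvable updates to be Euclidean. Nesterov acceleration therefore always holds under it.

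## 1 Introduction

The guarantees of first-order convex optimization rest on two inequalities. The first bounds the objective from below by its linearization. The second charges this linearization to the decrease of a Lyapunov function, such as the squared distance to a solution. Invex functions (Hanson, 1981) keep the first inequality, with $y-x$ replaced by a kernel $\eta(y,x)$. Barik, Sra and Honorio (2023) made the same replacement in the gradient step, and derived convex rates from a triangle inequality for $\eta$. They asked whether their assumptions can be relaxed, how updates can be made explicit, and when acceleration is possible.

A more basic question lies behind these. Mirror geometries and Riemannian manifolds are known to support both inequalities. What else does? In this paper, we answer this question by a classification.

**Related work.** Ben-Israel and Mond (1986) showed that a differentiable function is invex for some kernel exactly when its stationary points are global minimizers. Pini (1994) studied kernels that come from curves. Zhang and Sra (2016) analyzed Riemannian gradient descent through a comparison inequality for the squared distance, and Raskutti and Mukherjee (2015) related mirror descent to Hessian metrics. Léger and Aubin-Frankowski (2023) start from a cost function and derive a method, whereas we ask when a given method has such a function. Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) showed that negative curvature obstructs acceleration.

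The closest work is in information geometry. Ay and Amari (2015) integrate the inverse exponential map of a connection to obtain a divergence, and show that this map is a gradient field in the Riemannian and dually flat cases. Henmi and Kobayashi (2000) give curvature conditions under which a closely related work function is a potential. Felice and Ay (2021) record the general integrability problem as open, and Navas (2026) treats the $\alpha$-connections on the simplex. The link between regret and exact one-forms, including the loop argument we use, appears for gradient and mirror descent in Soleymani, Farina and Jaillet (2026). Our holonomy arguments extend the dichotomy between translations and fixed points in Kobayashi and Nomizu (1963, IV.7).

**Summary of contributions**

1. We characterize the kernels generated by curves for which invex gradient descent has a Lyapunov function, or equivalently no linearized regret (Theorem 3.1).
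2. We list all of them, with explicit updates, when every update is solvable (Theorem 3.2). Without this condition, we classify their building blocks in the analytic case (Theorem 3.3).
3. We show that the triangle inequality, with solvable updates, admits only convex problems in other coordinates (Theorem 3.4). This settles the acceleration question under those assumptions (Corollary 4.1).
4. We obtain a dimension-free rate for constrained matrix programs beyond geodesic convexity (Section 4.3).

*Table 1: Geometries allowed by each requirement.*

| Requirement | Kernel | Geometry |
|---|---|---|
| Triangle inequality | complete | Euclidean |
| Triangle inequality on compact sets | geodesic | Riemannian |
| Any Lyapunov function | geodesic, complete | twisted product of mirror and Riemannian |
| Any Lyapunov function | geodesic | rolled mirror geometry |

## 2 Invexity

Let $\mathcal C$ be a smooth manifold with Riemannian metric $g=\langle\cdot,\cdot\rangle$. A *kernel* assigns a vector $\eta(y,x)\in T_x\mathcal C$ to each pair of points. We write $\Omega_x=\eta(\mathcal C,x)$, and call $\eta$ *complete* if $\Omega_x=T_x\mathcal C$ for all $x$. Completeness says that every equation $\eta(y,x)=v$ has a solution $y$.

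**Definition 2.1 (Invex function).** A function $f$ is $\eta$-invex if at every $x$ it has a *subgradient* $s\in T_x\mathcal C$, meaning that
$$f(y)\ge f(x)+\langle s,\eta(y,x)\rangle\qquad\text{for all }y.\tag{1}$$

This class does not depend on $g$. The metric is a design choice, and our results cover every choice.

**Definition 2.2 (Geodesic kernel).** A smooth kernel is *geodesic* if each $\Omega_x$ is a neighborhood of $0$, and any two points are joined by a smooth curve $\gamma:[0,1]\to\mathcal C$ with
$$\eta(\gamma(t),\gamma(s))=(t-s)\dot\gamma(s)\qquad\text{for all }s,t.\tag{2}$$

Equation (2) is Pini's condition, on which Barik et al. base their invex sets. We call these curves *$\eta$-curves*. By (1) and (2), invex functions are convex along them. For differentiable functions the converse also holds.

**Lemma 2.3.** *For a geodesic kernel, the $\eta$-curves are geodesics of a torsion-free connection $\nabla$. The map $(x,y)\mapsto\eta(y,x)$ is a diffeomorphism onto an open subset of $T\mathcal C$, each $\Omega_x$ is star-shaped, and $\eta(\cdot,x)$ inverts $\exp_x|_{\Omega_x}$.*

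The connection $\nabla$ need not preserve any metric. We write $R$ for its curvature and $D$ for derivatives in a vector space. All proofs are in Appendix A.

## 3 Geometries for first order algorithms

### 3.1 Invex gradient descent and its Lyapunov functions

> **Algorithm 1: Invex gradient descent** (Barik et al., 2023)
>
> **Input:** $x_0$ and a step size $\alpha$.
>
> **For** $k=0,1,\dots$: receive $s_k\in T_{x_k}\mathcal C$, and solve $\eta(x_{k+1},x_k)=-\alpha s_k$.

Barik et al. assume that for some $b,c>0$ and all $x,y,z$,
$$\|\eta(y,z)\|^2\le\|\eta(x,z)\|^2+b\|\eta(y,x)\|^2-c\langle\eta(y,x),\eta(z,x)\rangle.\tag{3}$$
We replace $\|\eta(\cdot,z)\|^2/c$ by an arbitrary function. We say that $\eta$ *has Lyapunov functions* if for every $z$ there is $\phi_z:\mathcal C\to\mathbb R$ such that, for every compact $K$, some $b$ satisfies
$$\phi_z(y)\le\phi_z(x)-\langle\eta(y,x),\eta(z,x)\rangle+\tfrac b2\|\eta(y,x)\|^2\qquad(x,y\in K).\tag{4}$$

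We also use a notion that does not mention a proof technique. Given $z$ and $K$, let $\mathrm{Reg}(\alpha,n)$ be the supremum of $-\sum_{k<n}\langle s_k,\eta(z,x_k)\rangle$ over runs in $K$ with $\|s_k\|\le1$. This sum is the bound that (1) gives on $\sum_k(f_k(x_k)-f_k(z))$ for invex losses $f_k$. The method has *no linearized regret* if, for all $z$ and $K$,
$$\liminf_{\alpha\to0}\ \limsup_{n\to\infty}\ \mathrm{Reg}(\alpha,n)/n\le0.$$
This property underlies the usual nonsmooth, stochastic and online guarantees. It is not needed for convergence on a single smooth objective.

**Example 1 (Riemannian case).** If $\eta(y,x)=\log_xy$ for the metric $g$, take $\phi_z=\frac12d(\cdot,z)^2$.

**Example 2 (Mirror case).** If $\eta(y,x)=y-x$ and $g=D^2F$, take the Bregman divergence $\phi_z(x)=B_F(z,x)=F(z)-F(x)-DF(x)(z-x)$. Algorithm 1 is then the Euler scheme for the mirror flow.

Our characterization uses two constructions. First, for $v\in\Omega_x$ and $\gamma(t)=\exp_x(tv)$, let
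$$\psi_x(v)=\int_0^1(1-t)\|\dot\gamma(t)\|^2\,dt.\tag{5}$$
Then $D\psi_x(0)=0$ and $D^2\psi_x(0)=g_x$. The function $\psi_x(\eta(z,x))$ is the divergence of Ay and Amari.

Second, along a path $x(s)$, $0\le s\le1$, let $v(s)$ solve $\nabla_sv=-\dot x$. The *rolling map* $\mathcal R:v(0)\mapsto v(1)$ has the form $\mathcal Rv=P(v-q)$. Here $P$ is parallel transport and $q$ is the endpoint of the Cartan development of the path.

**Theorem 3.1 (Rolled mirror geometry).** *For a geodesic kernel, the following are equivalent.*

- *(a) The kernel has Lyapunov functions.*
- *(b) Algorithm 1 has no linearized regret.*
- *(c) For every $z$, the field $x\mapsto\eta(z,x)$ is a gradient.*
- *(d) For every path from $x$ to $y$, the function $\psi_y\circ\mathcal R-\psi_x$ is affine on the set of $v(0)$ for which $v(s)\in\Omega_{x(s)}$ throughout.*

*In this case one can take $\phi_z(x)=\psi_x(\eta(z,x))$. Moreover, $\nabla g$ is totally symmetric, and $D^2\psi_x(v)$ is the metric at $\exp_xv$ transported back to $x$ along the geodesic.*

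At $v(0)=q$, condition (d) gives $P^*g=D^2\psi_x(q)$. Thus continuous-time trajectories of Algorithm 1 develop into mirror flows of the single convex function $\psi_x$, as long as the domain condition in (d) holds.

### 3.2 Classification of complete kernels

Our main result makes Theorem 3.1 explicit.

**Theorem 3.2 (Classification).** *A complete geodesic kernel has Lyapunov functions if and only if, up to a diffeomorphism, it has the following form. The space is $\mathcal C=\mathbb R^m\times N_1\times\dots\times N_r$ with $m,r\ge0$. Each $(N_i,h_i)$ is a complete, simply connected Riemannian manifold without conjugate points, with distance $d_i$. For $x=(\tau,y)$ and $x'=(\tau',y')$,*
$$\eta(x',x)=\Big(\tau'-\tau-\tfrac12\sum_id_i(y_i,y_i')^2\beta_i,\ \ \log_yy'\Big),\qquad g=D^2F(\tau)\oplus\bigoplus_iw_i(\tau)h_i.\tag{6}$$
*Here $F:\mathbb R^m\to\mathbb R$ is smooth with $D^2F\succ0$, the $\beta_i\in\mathbb R^m$ are constant, and $w_i(\tau)=1+DF(\tau)\beta_i>0$. A Lyapunov function is*
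$$\phi_{x'}(x)=B_F(\tau',\tau)+\tfrac12\sum_iw_i(\tau)\,d_i(y_i,y_i')^2.\tag{7}$$

The update $\eta(x',x)=(u,v)$ has the solution $x'=(\tau+u+\frac12\sum_ih_i(v_i,v_i)\beta_i,\ \exp_yv)$. The twist can be nonzero, as with $F(\tau)=e^\tau$ and $\beta_1=1$. However, the fibers $\mathbb R^m\times\{y\}$ carry straight $\eta$-curves, and all $\eta$-curves project to geodesics of $\prod_iN_i$. Every invex program in such a geometry is therefore a convex program in $\tau$ whose optimal value is geodesically convex in $y$. To go further, one has to give up completeness.

### 3.3 Incomplete kernels

The rolling maps of loops at a point $o$ form the *affine holonomy group* $G$, which acts on $T_o\mathcal C$. It is trivial in the mirror case. Recall that a symmetric cone is a homogeneous self-dual cone, such as the cone of positive definite matrices.

**Theorem 3.3 (Building blocks).** *Let $\eta$ be a geodesic kernel with Lyapunov functions, and let $\eta$ and $g$ be real analytic. For $o$ in an open dense set, $G$ is a product of commuting connected normal subgroups $G_i$, and each orbit $G_i\cdot0$ is affinely equivalent to one of the following:*

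1. *an affine space;*
2. *an elliptic paraboloid;*
3. *an ellipsoid;*
4. *the determinant-one hypersurface of an irreducible symmetric cone.*

*If the linear part of $G$ is irreducible and the fourth case does not occur, then a single Riemannian metric makes every $\eta$-invex function geodesically convex.*

Section 4.3 shows that symmetric cones do lead beyond geodesic convexity.

### 3.4 The triangle inequality

We now return to (3). Part (i) below needs neither curves nor continuity. It holds for any set $\mathcal C$ with a real inner product space $T_x\mathcal C$ attached to each point.

**Theorem 3.4 (Rigidity).**

*(i) Let $\eta\not\equiv0$ be a complete kernel satisfying (3). Fix $o$ and put $\Phi=\eta(\cdot,o)$. Then $c=2$, and there are linear isometries $U_x$ from $T_o\mathcal C$ onto $T_x\mathcal C$ with*
$$\eta(y,x)=U_x\big(\Phi(y)-\Phi(x)\big).$$
*Every $\eta$-invex function equals $\tilde f\circ\Phi$ with $\tilde f$ convex.*

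*(ii) Let $\eta$ be a geodesic kernel satisfying (3) on each compact set, with $b$ depending on the set. Then $\nabla$ is the Levi-Civita connection of $g$.*

Hadamard manifolds do not contradict (i), because the constant $b$ of Zhang and Sra (2016) grows with the size of the triangle.

## 4 Applications

### 4.1 Acceleration

Following Barik et al., we call $f$ *$L$-smooth* if $f(y)\le f(x)+\langle\operatorname{grad}f(x),\eta(y,x)\rangle+\frac L2\|\eta(y,x)\|^2$.

**Corollary 4.1.** *Let $\eta$ be complete and satisfy (3). Let $f$ be $L$-smooth, satisfy (1) with $s=\operatorname{grad}f(x)$, and have a minimizer $x^*$. Put $y_0=x_0$ and solve*
$$\eta(x_{k+1},y_k)=-\tfrac1L\operatorname{grad}f(y_k),\qquad\eta(y_{k+1},x_{k+1})=-\tfrac k{k+3}\,\eta(x_k,x_{k+1}).$$
*Then $f(x_k)-f(x^*)\le2L\|\eta(x_0,x^*)\|^2/(k+1)^2$.*

### 4.2 Constrained invex programs

Consider minimizing $f_0$ subject to finitely many constraints $f_j\le0$, where all functions are $\eta$-invex and $x^*$ is a solution. We run Algorithm 1 with the switching rule of Polyak (1967). If some constraint has $f_j(x_k)>\epsilon$, then $s_k$ is a subgradient of that constraint. Otherwise it is a subgradient of $f_0$.

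**Proposition 4.2.** *Let $\phi_{x^*}\ge0$ be a Lyapunov function and $\Delta=\phi_{x^*}(x_0)$. Suppose that on $\{\phi_{x^*}\le\Delta\}$ the subgradients have norm at most $M$, and that steps of length at most $\rho$ are solvable and satisfy (4) with constant $b$. For $\epsilon\le\rho bM$ and $\alpha=\epsilon/(bM^2)$, some $k\le2bM^2\Delta/\epsilon^2$ has $f_0(x_k)\le f_0(x^*)+\epsilon$ and all constraints at most $\epsilon$.*

### 4.3 Matrix programs beyond geodesic convexity

Let $\mathcal C$ be the positive definite $n\times n$ matrices, $n\ge2$, with $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. For $0<p<1$, put
$$\eta(Y,X)=\tfrac1pX\big((X^{-1}Y)^p-I\big),\qquad\phi_Z(X)=\operatorname{tr}\varphi(X^{-1}Z),\qquad\varphi(\lambda)=\frac{\lambda^p-1-p\log\lambda}{p^2}.\tag{8}$$
The curves of this kernel are the power means studied by Ohara (2004), and $\phi$ is a log-determinant divergence of Cichocki, Cruces and Amari (2015). The update $\eta(Y,X)=V$ has the solution $Y=X(I+pX^{-1}V)^{1/p}$.

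**Proposition 4.3.**

*(i) The kernel (8) is geodesic with Lyapunov functions $\phi_Z$. In Proposition 4.2 one can take $\rho=\frac12$ and $b$ depending only on $p$ and $\Delta$.*

*(ii) For nonzero $A\succeq0$, the functions $(\operatorname{tr}AX)^p$, $-(\operatorname{tr}AX^{-1})^{-p}$ and $-\log\det X$ are $\eta$-invex. So are their nonnegative combinations and finite maxima.*

*(iii) No Riemannian metric, on any open set, makes all these functions geodesically convex.*

For $A=aa^\top$ with $\|a\|=1$, the first two functions measure the width and the radius in direction $a$ of the ellipsoid $\{u:u^\top X^{-1}u\le1\}$. Programs that trade these quantities against each other and against volume thus have an $O(1/\sqrt k)$ rate, with no explicit dependence on $n$.

## 5 Conclusion and future work

We have characterized the geodesic kernels for which invex gradient descent has a Lyapunov function, and listed the complete ones. The triangle inequality reaches only Euclidean and Riemannian geometry. General Lyapunov functions also reach mirror factors and symmetric cones. In the incomplete case our classification is at the level of holonomy orbits and assumes analyticity, so a normal form like (6) remains to be found. It would also be interesting to know which accelerated rates are possible for the kernel (8).

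## A Proofs of Theorems and Lemmas

### A.1 Lemma 2.3

Equation (2) gives $\eta(x,x)=0$. Differentiating it at $t=s=0$ shows that the derivative of $\eta(\cdot,x)$ at $x$ fixes every $v\in\Omega_x$. Hence $\eta(\cdot,x)$ is a chart at $x$. Let $\nabla$ be the torsion-free connection whose Christoffel symbols at each $x$ vanish in this chart.

By (2), an $\eta$-curve is linear in the chart centered at any of its points, so it is a geodesic. Thus $\exp_x\eta(y,x)=y$, and $(x,y)\mapsto\eta(y,x)$ is an injective immersion between manifolds of equal dimension. Finally, $\eta(\gamma(t),x)=t\eta(y,x)$ shows that $\Omega_x$ is star-shaped. ∎

### A.2 Theorem 3.1

Let $\omega_z=\langle\eta(z,\cdot),\cdot\rangle$. Condition (c) says that these one-forms are exact.

**(a) ⇒ (b).** By (4), $\phi_z$ is bounded on $K$. Summing (4) gives $\mathrm{Reg}(\alpha,n)\le C/\alpha+b\alpha n/2$.

**(b) ⇒ (c).** If $\omega_z$ is not exact, some smooth loop $\sigma$ has $\oint_\sigma\omega_z=\delta>0$. Parametrize it with period $\ell$ and speed at most $\frac12$. Put $m=\lceil\ell/\alpha\rceil$ and $x_k=\sigma(k\ell/m)$. For small $\alpha$, this is a run with $\|s_k\|\le1$. Over one lap, $\sum_k\langle\eta(x_{k+1},x_k),\eta(z,x_k)\rangle\to\delta$ as $\alpha\to0$. The average linearized regret therefore tends to $\delta/\ell>0$.

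**(c) ⇒ (a).** Choose $\phi_z$ with $d\phi_z=-\omega_z$ and $\phi_z(z)=0$. Taylor's theorem along $\eta$-curves and compactness give (4). Integrating along the $\eta$-curve from $x$ to $z$ gives $\phi_z(x)=\psi_x(\eta(z,x))$.

**A curvature form of (c).** Fix an $\eta$-curve $\gamma$ with $\gamma(0)=x$ and $\dot\gamma(0)=v$. Identify the tangent spaces along it by parallel transport, and put
$$\xi(t)=\langle\dot\gamma(t),\cdot\rangle,\qquad\zeta(t)=\int_0^t\xi,\qquad Q(t)=R(\cdot,\dot\gamma(t))\dot\gamma(t).$$
Variations of $(x,v)$ correspond to Jacobi fields, which solve $J''=-QJ$. Let $\Psi(T)=\psi_x(Tv)=\int_0^T(T-t)\|\dot\gamma\|^2dt$. Its variation satisfies
$$\delta\Psi(T)+T\xi(0)J(0)-\zeta(T)J(T)=\int_0^T(T-t)\,e(t)J(t)\,dt,\tag{9}$$
where
$$e(t)a=(\nabla_ag)(\dot\gamma,\dot\gamma)-\xi'(t)a+\zeta(t)Q(t)a.$$
Indeed, both sides and their first derivatives vanish at $T=0$. Their second derivatives agree because $\delta\|\dot\gamma\|^2=(\nabla_Jg)(\dot\gamma,\dot\gamma)+2\xi J'$.

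Condition (c) is equivalent to $d_x[\psi_x(\eta(z,x))]=-\omega_z$. This says that the left side of (9) vanishes whenever $J(T)=0$, which certainly holds if $e\equiv0$.

Conversely, if it holds, the right side of (9) equals $\mu(T)J(T)$ for a smooth covector $\mu$ with $\mu(0)=0$. Differentiating twice gives $eJ=(\mu''-\mu Q)J+2\mu'J'$. Since $J(T)$ and $J'(T)$ are arbitrary, $\mu'=0$. Hence $\mu=0$ and $e=0$.

Now $e(0)=0$ says that $(\nabla_ag)(v,v)=(\nabla_vg)(v,a)$. By polarization, this is total symmetry of $\nabla g$, and then $e=\zeta Q$. Restrictions and reversals of $\eta$-curves are $\eta$-curves after rescaling. So (c) is equivalent to
$$\nabla g\text{ is totally symmetric, and }\Big(\int_s^t\xi\Big)Q(t)=0\text{ for all }s,t\text{ on every }\eta\text{-curve}.\tag{10}$$

**(10) ⇒ (d).** Differentiating in $s$ gives $\xi(s)Q(t)=0$. Hence $\zeta(1)J(t)$ is affine in $t$, and (9) becomes
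$$\delta\Psi(1)=-\langle v,J(0)\rangle+\zeta(1)\big(J(0)+J'(0)\big).$$
Under rolling, $J(0)=\dot x$ and $J'(0)=-\dot x$. Thus $\frac d{ds}\psi_{x(s)}(v(s))=-\langle v(s),\dot x(s)\rangle$, which is affine in $v(0)$. Integrating in $s$ gives (d).

**(d) ⇒ (10).** Rolling along $\gamma$ shows that $D^2\psi_x(tv)$ is the transported metric at $\gamma(t)$. Hence $\nabla g=D^3\psi_x(0)$ is totally symmetric, and $D\psi_x(v)=\zeta(1)$.

Since $\nabla$ is torsion-free, rolling around a small parallelogram with sides $\varepsilon a,\varepsilon a'$ is $\mathrm{id}\pm\varepsilon^2R(a,a')+O(\varepsilon^3)$. So $v\mapsto D\psi_x(v)R(a,a')v$ is affine. It is also $O(\|v\|^2)$, whence
$$D\psi_x(v)\,R(a,a')v=0.\tag{11}$$
Taking $a'=v$ gives $\zeta(1)Q(0)=0$ on every $\eta$-curve. This is the second part of (10). ∎

### A.3 Holonomy lemmas

Assume that the conditions of Theorem 3.1 hold. Put $V=T_o\mathcal C$ and $\psi=\psi_o$. By Lemma 2.3, $\mathcal C$ is contractible, so $G$ is connected. We view its Lie algebra $\mathfrak g$ as a space of affine vector fields $X$ on $V$, with linear parts $L_X$. We call $X$ *Killing* if $X\psi=D\psi\cdot X$ is affine, that is, if $X$ preserves $D^2\psi$.

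The Ambrose–Singer theorem (Kobayashi and Nomizu, 1963, II.8 and III.3) says that $\mathfrak g$ is spanned by the *curvature fields*
$$u\mapsto\hat R(a,a')(u-q).$$
Here $\hat R$ is the curvature at the end of a path from $o$, transported back, and $q$ is the developed endpoint. By (11) and (d), these fields are Killing on $V$ if $\eta$ is complete. In general, they are Killing near $0$ if the path is short.

If a Killing field vanishes at $u$, its linear part is skew for $D^2\psi(u)$. In particular, each $R(a,a')$ is skew for $g$. With the first Bianchi identity, this gives $R$ the usual pair symmetry.

**Lemma A.1.**

*(i) Let a curvature tensor $R$ satisfy the first Bianchi identity and have skew values preserving a subspace $U$. Let the subscripts $1,2$ denote components in $U,U^\perp$. Then $R(a,a')=R(a_1,a_1')+R(a_2,a_2')$. The first term kills $U^\perp$ and the second kills $U$.*

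*(ii) If $0\ne\mathfrak l\subset\mathfrak{gl}(U)$ is irreducible, then $H^1(\mathfrak l,U)=H^1(\mathfrak l,U^*)=0$. Hence a Lie algebra of affine fields with linear part $\mathfrak l$ either contains all constant fields, or contains no nonzero constant field and has a unique common zero.*

*Proof.* Both facts are standard. For (i), pair symmetry gives $R(U,U^\perp)=0$, and the Bianchi identity gives the rest.

For (ii), $\mathfrak l$ is reductive. If it is semisimple, Whitehead's lemma applies. Otherwise a nonzero central element $C$ is invertible by Schur's lemma, and a cocycle $\omega$ is the coboundary of $C^{-1}\omega(C)$. Finally, the constant fields form a submodule of $U$. If it is zero, then $L_X\mapsto X(0)$ is a cocycle, and being a coboundary gives a common zero. It is unique because $\mathfrak l$ kills no nonzero vector. ∎

**Lemma A.2.** *Let $\mathfrak a$ be a Lie algebra of Killing fields, generated as an ideal by fields that have a zero. Let $W=\bigcap_{X\in\mathfrak a}\ker L_X$ and $\bar V=V/W$. Let $u-\tau(u)$ minimize $\psi$ on $u+W$, and let $\bar\psi$ be the minimum value, as a function on $\bar V$. Then:*

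1. *$\theta=D\psi|_W$ and $\tau$ are $\mathfrak a$-invariant.*
2. *$D^2\bar\psi\succ0$, and the induced fields on $\bar V$ are Killing for $\bar\psi$.*
3. *If all constant fields are induced, then $\tau$ and $\bar\psi$ have constant Hessians, invariant under the $L_X$.*

*This holds globally if $\psi$ is defined on all of $V$, and near $0$ otherwise.*

*Proof.* The function $\psi$ has a positive definite Hessian and is minimized at $0$, so in the global case it is coercive. Hence $\tau$ is well defined and smooth, and $D^2\bar\psi$ is a positive definite Schur complement.

For $w\in W$, the function $X(\partial_w\psi)=\partial_w(X\psi)$ is constant. This constant vanishes for brackets and for fields with a zero, so it vanishes on $\mathfrak a$. Thus $\theta$ and the set $\{\theta=0\}$ are invariant. So is $\tau$, because the fields commute with translations by $W$. Also, the affine function $X\psi$ is constant along $W$, and it equals $X\bar\psi$ on $\{\theta=0\}$. This proves the first two claims.

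If $X$ induces the constant field $e$, write $X=e+\ell$ with $\ell$ affine and $W$-valued. Then $\partial_e\tau=-\ell$ and $\partial_e\bar\psi$ are affine. This proves the third claim. ∎

### A.4 Theorem 3.2

For sufficiency, let $y(t)$ be a geodesic with initial velocity $v$, and put $\tau(t)=\tau+tu+\frac{t^2}2\sum_ih_i(v_i,v_i)\beta_i$. These curves satisfy (2) and show that (6) is complete. Differentiating (7) in $\tau$ and in each $y_i$ gives $\operatorname{grad}\phi_{x'}=-\eta(x',\cdot)$.

For necessity, apply Lemma A.2 to $\mathfrak g$. Let $\bar{\mathfrak g}$ be the induced algebra on $\bar V=V/W$.

**Step 1: no nonzero vector of $\bar V$ is killed by all linear parts.** If $L_Xv\in W$ for all $X$, then $L_X^2v=0$. For a curvature field, $L_X$ is skew for some inner product, so $L_Xv=0$. Hence $v\in W$.

**Step 2: $\bar{\mathfrak g}$ contains all constant fields.** Let $T\subset\bar V$ be the space of constant fields in $\bar{\mathfrak g}$. For $t\in T$, the covector $D^2\bar\psi(u)t$ does not depend on $u$. So the orthogonal complement $T^\perp$ does not depend on $u$, and it is invariant under the linear parts.

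Suppose that $T^\perp\ne0$. Choose an irreducible invariant subspace $U\subset T^\perp$, with preimage $\tilde U\subset V$. The algebra $\mathfrak l$ induced on $U$ is nonzero by Step 1. Let $\mathfrak n\subset\bar{\mathfrak g}$ be the ideal of fields with values in $U$. Applying Lemma A.1(i) to $\tilde U$ and each $\hat R$ shows that restriction maps $\mathfrak n$ onto $\mathfrak l$. Let $\mathfrak n_0$ be the kernel. Its fields are constant on each coset of $U$.

*Case 1: $\mathfrak n_0\ne0$.* A nonzero $Y\in\mathfrak n_0$ has $L_Y^2=0$. It has no zero, since otherwise $L_Y$ would be skew and nilpotent, forcing $Y=0$. For $X\in\mathfrak n$ we have $[Y,X]=L_XY$. So at each point, the values of $\mathfrak n_0$ form a nonzero $\mathfrak l$-invariant subspace, which must be $U$.

It follows that $D^2\bar\psi|_{U\times U}$ is constant on each coset, and therefore $\mathfrak l$-invariant. By Schur's lemma it equals $\lambda(u)h_0$, for a fixed inner product $h_0$ and some $\lambda(u)>0$.

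For $a\in U$, the function $\partial_a(Y\bar\psi)=\lambda h_0(a,Y)$ is constant. Hence $\lambda Y$ is a constant nonzero vector. Since $Y$ is affine, $1/\lambda$ is a positive affine function on all of $\bar V$, so it is constant. Then $Y\in T\cap U=0$, a contradiction.

*Case 2: $\mathfrak n_0=0$.* By Lemma A.1(ii), the common zeros of $\mathfrak n$ form an affine subspace $\Lambda$ that meets each coset of $U$ exactly once. It is $G$-invariant because $\mathfrak n$ is an ideal. Define $\pi(u)\in U$ by $u-\pi(u)\in\Lambda$. The map $\pi$ is affine and $G$-equivariant, and its linear part $\Pi$ is the identity on $U$.

Extend $W$, $\tilde U$ and $\Pi$ over $\mathcal C$ by parallel transport. By equivariance, $P\pi(q)$ depends only on the endpoint of the path. Lifting this section of $\tilde U/W$ gives a vector field $Z$ in $\tilde U$ with
$$\nabla_aZ\equiv\Pi a\pmod W.$$
Hence $R(\cdot,\cdot)Z\in W$. The skew operators $R(a,a')$ kill $W$, so their values are orthogonal to $W$. Thus $R(\cdot,\cdot)Z=0$. Pair symmetry now gives $R(Z,\cdot)=0$ and $R(W,\cdot)=0$.

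For any vector field $Y$ with $R(Y,\cdot)=0$, the second Bianchi identity reads
$$(\nabla_YR)(a,a')=-R(\nabla_aY,a')-R(a,\nabla_{a'}Y).$$
So $\nabla_wR=0$ for $w\in W$, and $(\nabla_ZR)(a,a')=-2R(a,a')$ for $a,a'\in\tilde U$.

By completeness, $\gamma(t)=\exp_x(-tZ(x))$ is defined on $[0,1]$. Along it, $Z\equiv-(1-t)\dot\gamma$ modulo $W$. For parallel $a,a'\in\tilde U$, the operator $(1-t)^2R(a,a')$ is therefore parallel along $\gamma$. It vanishes at $t=1$, so it vanishes at $x$. Since $x$ is arbitrary, Lemma A.1(i) gives $\mathfrak l=0$, a contradiction.

Thus $T=\bar V$.

**Step 3: the model function.** By Lemma A.2, $B=D^2\tau$ and $h=D^2\bar\psi$ are constant and invariant under the linear holonomy. As forms on $V$, both vanish on $W$, and $\ker h=W$.

The group $G$ is transitive on $\bar V$, and $\tau(u+w)=\tau(u)+w$. So $G$ is transitive on each level set of $\tau$. Since $\tau(w)=w$ for $w\in W$, we get $\theta(u)=\theta(\tau(u))$.

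Put $F=\psi|_W$. Then $\psi-F\circ\tau$ is constant along $W$ and equals $\bar\psi$ on $\{\tau=0\}$. Thus $\psi=F\circ\tau+\bar\psi$, and
$$D^2\psi=D^2F(D\tau,D\tau)+DF\cdot B+h.$$

**Step 4: the manifold.** Extend $W$, $B$ and $h$ over $\mathcal C$ by parallel transport. Since $\tau$ is $G$-invariant, setting $\tau(x)=\tau(q)$ for any path from $o$ to $x$ defines a smooth function on $\mathcal C$. It satisfies $d\tau=D\tau(q)P^{-1}$. Together with $P^*g=D^2\psi(q)$, this gives
$$\nabla d\tau=B,\qquad g=D^2F(\tau)(d\tau,d\tau)+DF(\tau)B+h.$$

The parallel fields $w\in W$ commute and satisfy $d\tau(w)=w$. They are complete because their integral curves are geodesics. Their flows identify $\mathcal C$ with $W\times N$, where $N=\tau^{-1}(0)$. These flows preserve parallel tensors, so $h$ and $B$ are pulled back from $N$.

Let $\nabla^0$ be the product of the flat connection on $W$ and the Levi-Civita connection of $(N,h)$. Both $\nabla$ and $\nabla^0$ are torsion-free and preserve $h$. By the Koszul formula, their difference takes values in $\ker h=W$. The equation $\nabla d\tau=B$ then gives $\nabla=\nabla^0-B$. Hence $B$ is parallel on $N$, and
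$$\exp_{(\tau,y)}(u,v)=\big(\tau+u+\tfrac12B(v,v),\ \exp^N_yv\big).$$

So every $\exp_y^N$ is a diffeomorphism defined on all of $T_yN$. By Step 1, $N$ has no nonzero parallel vector field. De Rham's theorem (Kobayashi and Nomizu, 1963, IV.6) writes $N$ as a product of irreducible factors $(N_i,h_i)$, with the product holonomy group. Schur's lemma gives $B=\sum_ih_i\beta_i$ with $\beta_i\in W$. This is (6). ∎

### A.5 Theorem 3.3

We use three published results.

- For an analytic connection, the holonomy algebra is spanned by the curvature and its successive covariant derivatives at one point (Kobayashi and Nomizu, 1963, Theorem II.10.8).
- A locally strongly convex proper affine sphere with complete Blaschke metric is an ellipsoid, or is asymptotic to a line-free open convex cone with vertex at its center and meets every ray of that cone. This is due to Calabi, Cheng and Yau, and others; see Loftin (2010).
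- A line-free open convex cone on which a reductive linear group acts transitively is symmetric (Vinberg, 1965).

By the first result, $\mathfrak g$ is spanned by the curvature fields of arbitrarily short paths. It therefore consists of Killing fields near $0$.

**Step 1: isotropy.** Moving $o$ along a geodesic moves the origin in the model. So for $o$ in an open dense set, $T=\{X(0):X\in\mathfrak g\}$ has the largest dimension of any orbit. Let $\mathfrak k$ be the algebra of fields vanishing at $0$. Its elements are skew linear maps.

For $X\in\mathfrak k$, the vector $X(tv)/t=L_Xv$ is tangent to the orbit at $tv$. Letting $t\to0$ gives $L_XV\subset T$, so $\mathfrak k$ kills $T^\perp$. By maximality of the orbit dimension, small points of $T^\perp$ have isotropy algebra exactly $\mathfrak k$. Their $G$-translates cover a neighborhood of $0$.

Let $\mathfrak k^\circ$ be the span of the values of all $\mathfrak k$-valued curvature tensors that satisfy the first Bianchi identity. It is an ideal of $\mathfrak k$. Each curvature field of a short path is conjugate under $G$ to an element of $\mathfrak k^\circ$. Hence $\mathfrak k^\circ$ generates $\mathfrak g$ as an ideal.

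By Lemma A.1(i), there are orthogonal decompositions
$$V=V_0\oplus V_1\oplus\dots\oplus V_r,\qquad\mathfrak k^\circ=\mathfrak k_1\oplus\dots\oplus\mathfrak k_r,$$
where $\mathfrak k_i\ne0$ acts irreducibly on $V_i$ and kills $V_i^\perp$. Each $\mathfrak k_i$ is an ideal of the compact algebra $\mathfrak k$, and $V_i\subset T$. Let $\mathfrak g_i$ be the ideal of $\mathfrak g$ generated by $\mathfrak k_i$, with connected group $G_i$. Then $\mathfrak g=\sum_i\mathfrak g_i$.

**Step 2: the ideals commute.** Choose a $\mathfrak k$-invariant complement $\{X_a:a\in T\}$ of $\mathfrak k$ in $\mathfrak g$, with $X_a(0)=a$. Let $L_a$ be the linear part of $X_a$, and put $\mathfrak m_i=\{X_a:a\in V_i\}$. Then $[\mathfrak k_i,\mathfrak m_i]=\mathfrak m_i$, and $\mathfrak k_i$ commutes with $X_a$ for $a\perp V_i$.

So $\mathfrak g$ is the sum of $\mathfrak m_i$ and the normalizer of $\mathfrak k_i$. This normalizer preserves $\mathfrak k_i+[\mathfrak k_i,\mathfrak g]=\mathfrak k_i+\mathfrak m_i$. Hence $\mathfrak g_i$ is the subalgebra generated by $\mathfrak k_i+\mathfrak m_i$. In particular, a homomorphism on $\mathfrak g_i$ that kills $\mathfrak k_i$ is zero.

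For $j\ne i$, the centralizer of $\mathfrak g_j$ is an ideal containing $\mathfrak k_i$. Thus $[\mathfrak g_i,\mathfrak g_j]=0$.

**Step 3: codimension at most one.** Fix $i$. Let $E$ be the span of $V_i$ and of all $L_aa'$ with $a,a'\in V_i$. For $a\in V_i$, the map $L_a$ is a sum of commutators with elements of $\mathfrak k_i$, so it sends $V_i^\perp$ into $V_i$. Therefore all fields of $\mathfrak g_i$ take values in $E$, and $E$ is the affine hull of the orbit $O=G_i\cdot0$.

Let $T_i\supset V_i$ be the tangent space of $O$ at $0$. We have $L_aa'-L_{a'}a=\pm[X_a,X_{a'}](0)\in T_i$. So $(a,a')\mapsto L_aa'\bmod T_i$ is a symmetric, $\mathfrak k_i$-invariant bilinear map on $V_i$. Schur's lemma gives $\dim E/T_i\le1$.

**Step 4: the orbits.** Restrict $\psi$ and $\mathfrak g_i$ to $E$, and apply Lemma A.2 to obtain $W\subset E$. An invariant subspace of $E$ either contains $V_i$ and equals $E$, or is killed by $\mathfrak k_i$ and lies in $W$. So $\bar E=E/W$ is irreducible and nontrivial.

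Invariance of $\theta$ gives $T_i\perp W$. Thus $\dim W\le1$, and the image of $O$ in $\bar E$ has codimension at most $1-\dim W$. Lemma A.1(ii) leaves two cases.

*All constant fields are induced on $\bar E$.* Then $\tau$ is a polynomial of degree at most two, and $O=\{\tau=0\}$. By Schur's lemma, $D^2\tau$ is a multiple of $D^2\bar\psi$. So $O$ is an affine space or an elliptic paraboloid.

*There is a fixed point in $\bar E$.* Take it as the origin, and call the old origin $e$. The linear part of $X\bar\psi$ is a cocycle in $X$. By Lemma A.1(ii), we can subtract a linear function from $\bar\psi$ so that every $X\bar\psi$ is constant. These constants define a homomorphism that kills $\mathfrak k_i$, so $\bar\psi$ is invariant. Differentiating twice along the flow of a field $L$ gives, at $e$,
$$D^2\bar\psi(Le,Le)=-D\bar\psi(L^2e).$$
Hence $D\bar\psi(e)\ne0$, and the orbit has positive codimension. It follows that $W=0$ and that $O$ is locally a regular level set of $\bar\psi$. So $O$ is locally strongly convex. It is transversal to the position vector, since $Le=e$ would give $D^2\bar\psi(e,e)=-D\bar\psi(Le)=0$.

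The trace vanishes on $\mathfrak k_i$, so $G_i$ preserves volume in $E$. The Blaschke metric of $O$ is therefore homogeneous and complete, and the affine support function is a nonzero constant. The tangential part of the position vector is minus the gradient of the support function, so it vanishes. Thus $O$ is a proper affine sphere centered at the origin.

If $O$ is not an ellipsoid, then $\mathbb R_{>0}O$ is a line-free open convex cone. The group $\mathbb R_{>0}G_i$ is transitive on it. This group is irreducible, hence reductive, so the cone is an irreducible symmetric cone. Since $G_i$ preserves volume, $O$ is a level set of the characteristic function of the cone, which is a power of the determinant.

**The irreducible case.** If $r=0$, the holonomy is trivial. Otherwise $E$ and $W$ are invariant under the whole linear holonomy, because $\mathfrak g_i$ is an ideal. Irreducibility gives $E=V$ and $W=0$. Any $\mathfrak k_j$ with $j\ne i$ would vanish on $O$, and hence on $V$, so $r=1$.

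Outside the fourth case, the linear holonomy thus preserves an inner product: either the constant form $D^2\psi$ or the form defining the ellipsoid. Then $\nabla$ is a Levi-Civita connection, and invex functions are convex along its geodesics. ∎

### A.6 Theorem 3.4

**Part (i).** Put $r(y,x)=\|\eta(y,x)\|$. Choosing $\eta(y,x)=\frac c{2b}\eta(z,x)$ in (3) gives $c\,r(z,x)\le2\sqrt b\,r(x,z)$. Substituting this into (3) gives
$$r(y,z)\le r(x,z)+\sqrt b\,r(y,x).\tag{12}$$
Let $K\ge1$ be the least constant with $r(z,x)\le Kr(x,z)$ for all $x,z$. Choosing $y$ with $r(y,x)=0$ gives $r(x,x)\le r(y,x)+\sqrt b\,r(x,y)=0$.

**Step 1: $r$ is symmetric.** For small $\delta>0$, define a *descent chain* from $z$ to $x$ as follows. Start at $z_0=z$. While $r(x,z_j)\ge\sqrt\delta$, choose $z_{j+1}$ so that $\eta(z_{j+1},z_j)$ has length $\delta$ and the direction of $\eta(x,z_j)$. With $c'=c-b\sqrt\delta$, inequality (3) gives
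$$r(z_{j+1},x)^2\le r(z_j,x)^2-c'\delta\,r(x,z_j).$$
Each step lowers $r(\cdot,x)$ by at least $c'\delta/(2K)$. The chain therefore stops after $n$ steps, with
$$c'n\delta\le2Kr(z,x),\qquad c'\delta\sum_{j<n}r(x,z_j)\le r(z,x)^2.\tag{13}$$

Now apply (3) to the reversed steps, with any target $y$. By (12),
$$r(z_j,y)^2\le r(z_{j+1},y)^2+bK^2\delta^2+cK\delta\big(r(x,z_{j+1})+\sqrt b\,r(y,x)\big).$$
Also, $r(z_n,y)\le r(x,y)+K\sqrt{b\delta}$. Summing, using (13) and letting $\delta\to0$, we obtain
$$r(z,y)^2\le Kr(z,x)^2+2K^2\sqrt b\,r(y,x)r(z,x)+r(x,y)^2.\tag{14}$$

On the other hand, adding (3) to its copy with $x$ and $y$ exchanged gives
$$\langle\eta(y,x),\eta(z,x)\rangle\le r(x,y)r(z,y)+\tfrac bc\big(r(x,y)^2+r(y,x)^2\big).$$
Take $\eta(z,x)=\lambda\eta(y,x)$ and let $\lambda\to\infty$. With (14), this yields $r(y,x)\le\sqrt K\,r(x,y)$. Hence $K\le\sqrt K$, so $K=1$.

**Step 2: $r$ is a pseudometric and $c=2$.** Consider any chain of $n$ steps of length $\delta$. By (3), the quantity $(r(z_j,y)^2+n\delta^2)^{1/2}$ grows by at most $\frac c2\delta+\frac{b\delta}{2\sqrt n}$ per step. Therefore
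$$r(z_n,y)\le r(z_0,y)+\tfrac c2n\delta+(1+\tfrac b2)\sqrt n\,\delta.\tag{15}$$
Apply this to a reversed descent chain and let $\delta\to0$. By (12) and (13), $r(z,y)\le r(z,x)+r(x,y)$.

For $r(x,w)>0$, let $e_x(w)=\eta(w,x)/r(x,w)$. Taking square roots in (3) gives
$$r(y,w)\le r(x,w)-\tfrac c2\langle e_x(w),\eta(y,x)\rangle+\frac{b\,r(x,y)^2}{2r(x,w)}.\tag{16}$$
Fix $n$, and take $n$ unit steps from $z_0$ toward a point $w$, with $r(z_0,w)\to\infty$. Apply (16) to each step, and then once from $z_n$ to $z_0$:
$$\tfrac c2n-o(1)\le r(z_0,w)-r(z_n,w)\le\tfrac c2r(z_0,z_n)+o(1).$$
For $n=1$, the first inequality and the triangle inequality give $c\le2$. For general $n$, (15) with $y=z_0$ gives $n\le\frac c2n+(1+\frac b2)\sqrt n$. Hence $c\ge2$.

**Step 3: a reverse inequality.** This step adapts the Busemann function argument used in splitting theorems. Fix $x,w$ with $r(x,w)>0$. Choose $z$ with $\eta(z,w)=\lambda\eta(x,w)$, and let $\lambda\to\infty$. By (16) based at $w$, we have $r(x,z)\le r(w,z)-r(x,w)+o(1)$. The triangle inequality and (16) based at $x$ then give
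$$r(y,w)\ge r(w,z)-r(y,z)\ge r(x,w)+\langle e_x(z),\eta(y,x)\rangle-o(1),$$
uniformly for bounded $r(x,y)$.

Put $\sigma=e_x(z)+e_x(w)$. Comparing with (16) at $\eta(y,x)=r(x,w)\sigma/b$ shows that $\sigma\to0$. Hence, for all $y$,
$$0\le r(y,w)-r(x,w)+\langle e_x(w),\eta(y,x)\rangle\le\frac{b\,r(x,y)^2}{2r(x,w)}.\tag{17}$$

**Step 4: conclusion.** Fix $x,x',y,y'$, and let $w$ go to infinity. By (17) at $x$ and at $x'$,
$$\langle e_x(w),\eta(y,x)-\eta(y',x)\rangle=\langle e_{x'}(w),\eta(y,x')-\eta(y',x')\rangle+o(1),$$
since both sides equal $r(y',w)-r(y,w)+o(1)$. By completeness, $e_x(w)$ can be any fixed unit vector. So $\|\eta(y,x)-\eta(y',x)\|\le\|\eta(y,x')-\eta(y',x')\|$, and equality holds by symmetry.

Take $x'=o$. The map $\Phi(y)-\Phi(x)\mapsto\eta(y,x)$ is then a well-defined surjective isometry of inner product spaces that fixes $0$. It is therefore linear, and we call it $U_x$. Finally, (1) shows that an invex $f$ is constant on the fibers of $\Phi$, and that $U_x^{-1}s$ is a subgradient of $\tilde f$ at $\Phi(x)$. So $\tilde f$ is convex.

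**Part (ii).** The smooth function $\phi_z=\|\eta(\cdot,z)\|^2/c$ satisfies (4), so $\operatorname{grad}\phi_z=-\eta(z,\cdot)$. Along $\gamma(t)=\exp_z(tv)$, this reads $2t\|v\|^2/c=t\|\dot\gamma(t)\|^2$. Geodesics thus have constant speed, and $(\nabla_vg)(v,v)=0$. By Theorem 3.1, $\nabla g$ is totally symmetric, so $\nabla g=0$. ∎

### A.7 Corollary 4.1 and Proposition 4.2

For Corollary 4.1, Theorem 3.4 shows that $\tilde f$ is convex and $L$-smooth. It also shows that $\Phi(x_k)$ and $\Phi(y_k)$ are the iterates of the method of Nesterov (1983) for $\tilde f$, with step $1/L$ and momentum $k/(k+3)$. The error of that method is at most $2L\|\Phi(x_0)-\Phi(x^*)\|^2/(k+1)^2$ (see Su, Boyd and Candès, 2016). ∎

For Proposition 4.2, suppose that $x_k$ fails the conclusion. Then (1), applied to the selected function, gives $\langle s_k,\eta(x^*,x_k)\rangle<-\epsilon$. By (4), the step lowers $\phi_{x^*}$ by more than $\alpha\epsilon-b\alpha^2M^2/2=\epsilon^2/(2bM^2)$. So the run stays in $\{\phi_{x^*}\le\Delta\}$ until the first success. Since $\phi_{x^*}\ge0$, at most $2bM^2\Delta/\epsilon^2$ failures precede it. ∎

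### A.8 Proposition 4.3

The geometry and the family of functions are invariant under congruence. We may therefore assume that $X=I$ and that one other symmetric matrix is diagonal.

**(i)** The curve $\gamma(t)=(I+ptV)^{1/p}$ with $V=\eta(Y,I)$ joins $I$ to $Y$, and it satisfies (2) entry by entry. The gradient of $\phi_Z$ at $I$ is $-Z\varphi'(Z)=-\eta(Z,I)$.

If $\phi_Z(I)\le\Delta$, the spectrum of $Z$ lies in a compact subinterval of $(0,\infty)$ that depends only on $p$ and $\Delta$. For $\|V\|_F\le\frac12$ and $0\le t\le1$, the same holds for $S(t)=Z^{1/2}\gamma(t)^{-1}Z^{1/2}$. Moreover, $\|S'\|_F\le C\|V\|_F$ and $\|S''\|_{\mathrm{tr}}\le C\|V\|_F^2$, with $C=C(p,\Delta)$. The divided difference formula for trace functions gives
$$\tfrac{d^2}{dt^2}\operatorname{tr}\varphi(S)\le\max|\varphi''|\,\|S'\|_F^2+\max|\varphi'|\,\|S''\|_{\mathrm{tr}},$$
with maxima over that interval. This proves (4) with $b=b(p,\Delta)$.

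**(ii)** Write $\gamma(t)=\operatorname{diag}(\ell_i(t)^{1/p})$, with each $\ell_i$ affine and positive. The three functions become
$$\Big(\sum_iA_{ii}\ell_i^{1/p}\Big)^p,\qquad-\Big(\sum_iA_{ii}\ell_i^{-1/p}\Big)^{-p},\qquad-\tfrac1p\sum_i\log\ell_i.$$
All are convex in $t$, because power means are convex for exponents at least $1$ and concave for negative exponents. Nonnegative combinations and finite maxima preserve (1).

**(iii)** Suppose that a torsion-free connection $\nabla'$ makes all the functions $f_a=(a^\top Xa)^p$ and $k_a=-(a^\top X^{-1}a)^{-p}$ convex. Fix a direction $V$ at $X=I$. There is a symmetric matrix $H$ such that
$$\nabla'^2f(V,V)=\nabla^2f(V,V)+df(H)\qquad\text{for all smooth }f.$$
Let $a$ be an eigenvector of $V$. Both $f_a$ and $k_a$ are affine along $\gamma$, and their differentials point in opposite directions. Hence $a^\top Ha=0$.

Now $\nabla^2f_a(V,V)$ and $\nabla'^2f_a(V,V)$ are smooth nonnegative functions of $a$ that vanish at every eigenvector of $V$. Their difference $p\|a\|^{2p-2}a^\top Ha$ therefore has zero gradient there, so $Ha=0$. Thus $H=0$ and $\nabla'=\nabla$.

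It remains to show that $\nabla$ has no parallel Riemannian metric $h$, even locally. Its Christoffel map is $\Gamma(U,V)=-\frac{1-p}2(UX^{-1}V+VX^{-1}U)$. Hence the field $Z(X)=X/p$ satisfies $\nabla Z=\mathrm{id}$, and at $I$,
$$R(U,V)V'=-\tfrac{1-p^2}4[[U,V],V'].$$
These values span the trace-free symmetric matrices.

If $h$ were parallel, then $u=\frac12h(Z,Z)>0$ would satisfy $du=h(Z,\cdot)$ and $\nabla^2u=h$. Since $R(\cdot,\cdot)Z=0$ and $R$ is skew for $h$, the form $du$ kills all values of $R$. So $u$ is locally a function of $\det X$. The equation $du(Z)=2u$ then gives $u=C(\det X)^{2p/n}$ with $C>0$. For a trace-free $V\ne0$, we get
$$h(V,V)=\tfrac{d^2}{dt^2}\Big|_{t=0}C\det(I+ptV)^{2/n}=-\tfrac{2Cp^2}n\operatorname{tr}V^2<0,$$
a contradiction. ∎
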